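\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ep}{\mathbb{P}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Root-$n$ Estimability and Exact Local Minimax Risk for the Baseline of the
Proportional Likelihood Ratio Model with Vanishing Observation Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the baseline distribution $G$ in the proportional likelihood
ratio model when a response equal to $y$ is observed with a known probability $W(y)$
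that may approach zero. The response and the covariates are bounded, the linear
predictor has a positive continuous density on an interval around zero, and $G$ is
evaluated at a point $t$ up to which $1/W$ is integrable. We prove that $G(t)$ is
estimable at the root-$n$ rate if and only if $\int P^2/W\,dG<\infty$ for some nonzero
polynomial $P$. When no such polynomial exists, the local minimax mean squared error is
asymptotically an explicit constant times $k_n/n$. Here $k_n$ is defined by an extremal
problem for polynomials and grows at most like $\log n/\log\log n$. The results cover
missing responses and, under a tail condition, independent right censoring. We also
give examples in which the weighted estimators of Goldberg \& Gorfine (2019) have at
best a logarithmic worst-case rate, while the optimal rate is nearly parametric.
\end{abstract}

\section{Introduction}

The proportional likelihood ratio model of Luo and Tsai (2012) relates a response $Y$
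to a covariate vector $X\in\R^q$ through an exponential tilt,
\begin{align}\label{eq:model}
\pr(Y\in dy\mid X=x)=\frac{\exp(\beta^Txy)\,dG(y)}{M(\beta^Tx)}\,,\qquad
M(\theta)=\int e^{\theta y}dG(y)\,.
\end{align}
The coefficient $\beta$, the baseline distribution $G$ and the law $\eta$ of $X$ are
unknown. Chan (2013) used the pairwise likelihood of Liang and Qin (2000) to estimate
$\beta$ from incomplete data without estimating $G$, and Zhu (2014) treated right
censoring. Prediction requires $G$ as well. Goldberg and Gorfine (2019) proposed
estimators of both parameters, and established root-$n$ asymptotic normality for a
fully observed response with finite support. They then combined these estimators with
inverse probability weighting (Robins et al., 1994) to obtain an omnibus procedure for
missing and censored data.

We ask how far root-$n$ estimation of $G$ extends to incomplete data. Let $W(y)$ be the
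probability that a response equal to $y$ is observed. The inverse weights have a finite
second moment when $\int W^{-1}dG<\infty$. Irregular behavior without such a condition
is well documented (Khan and Tamer, 2010; Ma and Wang, 2020), and van der Vaart (1991)
gives an abstract criterion for a finite information bound. The closest general result
that we know is due to Mou et al.\ (2023). For selection on observed covariates and a
regression function in a reproducing kernel Hilbert space, they find the local minimax
risk without overlap up to constant factors. See also arXiv:2612.45279 for minimax
extrapolation beyond the region of overlap. In our problem selection depends on the
response itself, and the covariate acts as an instrument, as in
D'Haultf{\oe}uille (2010).

We make two contributions. Both concern bounded data, a known observation mechanism,
and a linear predictor with a positive continuous density on an interval around zero.
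The target is $G(t)$, where $1/W$ is integrable up to $t$. Censoring is subject to a
tail condition, stated with the other assumptions in Section~\ref{sec:asymp}.

First, we show that $G(t)$ is root-$n$ estimable near $G_0$ if and only if
\begin{align}\label{eq:poly}
\int \frac{P(y)^2}{W(y)}\,dG_0(y)<\infty\quad\text{for some nonzero polynomial }P\,.
\end{align}
Taking $P=1$ gives the moment condition for inverse weighting, and taking $P$ to vanish
on the support covers every response with finite support. The condition also permits
$W$ to have finitely many zeros of any finite order. When \eqref{eq:poly} fails, we find
the local minimax risk, including its constant, with no smoothness assumption on $G_0$
or $W$. Failure can occur even when $W>0$ almost everywhere and every response below
$t$ is observed.

Second, we show that the covariates of the incomplete cases are indispensable. The
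omnibus estimator does not use them. For a baseline density bounded above and below on
$[0,1]$ and $W(y)=\exp\{-1/(1-y)\}$, its maximal mean squared error is at least of
order $(\log n)^{-4}$, whereas the minimax order is $\log n/(n\log\log n)$.

Several ideas in the proofs are borrowed. Reduction to a hardest one-dimensional
submodel follows Donoho and Liu (1991). The duality between moment matching and
polynomial approximation is familiar from Cai and Low (2011) and Wu and Yang (2016).
Exact constants with a logarithmic loss are known for analytic densities (Golubev and
Levit, 1996). The new step is to show that a single polynomial degree, determined by
$G_0$ and $W$, governs both the upper and the lower bound.

\section{Semi-parametric Analysis}\label{sec:theory}

Throughout, $Y\in[0,1]$ and $X$ is bounded. Let $C$ be independent of $(Y,X)$, with a
known law, and let the response indicator $R$ satisfy
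\begin{align*}
\pr(R=1\mid Y,X,C)=w(Y,C)\,,\qquad W(y)=E\{w(y,C)\}\,,
\end{align*}
for a known function $w$. We observe $n$ independent copies of $\{X,R,RY,(1-R)C\}$.
Missing responses correspond to a constant $C$, and right censoring to
$w(y,c)=1_{\{y\le c\}}$.

Fix $(\beta_0,G_0,\eta_0)$. For $0<\eps\le1/2$, let $\CN_\eps$ consist of the triples
with $\|\beta-\beta_0\|\le\eps$, $|dG/dG_0-1|\le\eps$ and $|d\eta/d\eta_0-1|\le\eps$.
The local minimax risk is
\begin{align*}
\CR_n(\eps)=\inf_{T_n}\ \sup_{(\beta,G,\eta)\in\CN_\eps}E\{T_n-G(t)\}^2\,.
\end{align*}
Let $B$ be a bound on $|\beta^TX|$ over $\CN_{1/2}$. The letter $D$ denotes a positive
constant that does not depend on $n$ and may change from line to line. We set $0/0=0$
and $x/0=\infty$ for $x>0$.

The complete cases determine $G$, up to a normalizing constant, where $W$ is not small.
The dependence of the response rate on $X$ determines the Laplace transform of $G$, up
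to the same constant, on the range of $\beta^TX$. To recover the constant we write
\begin{align}\label{eq:split}
1=\CL a(y)+r(y)\,,\qquad \CL a(y)=\int_J a(\theta)e^{\theta y}d\theta\,,
\end{align}
where $J$ is an interval in that range. The first term will be handled through the
response rates, and the second by inverse weighting. Hence $a$ should have a small
norm, and $r$ should be small where $W$ is small.

The following index measures this trade-off. Let $\CP_k$ be the set of polynomials
$(y-y_1)\cdots(y-y_k)/k!$ with all $y_j\in[0,1]$, and define
\begin{align*}
Q_n(p,W)&=\int\min\left(p^2/W,\ n^{1/2}|p|\right)dG_0\,,\\
k_n(W)&=\min\{k\ge1:\ Q_n(p,W)\le1\text{ for some }p\in\CP_k\}\,.
\end{align*}
The definition applies to any nonnegative function in place of $W$. We write $k_n$ for
$k_n(W)$.

\begin{lemma}\label{lem:index}
(i) The sequence $k_n$ is nondecreasing, and $k_n\le\{1+o(1)\}\log n/(2\log\log n)$.

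(ii) It is bounded if and only if \eqref{eq:poly} holds.

(iii) If $W\le W'$ and $S^2W'\le W$ for a nonzero polynomial $S$, then
$k_n(W')\le k_n(W)\le k_n(W')+O(1)$.
\end{lemma}

Let $J=[j_-,j_+]$ with $-B\le j_-<0<j_+\le B$, and let $v$ be positive and continuous
on $J$. Put $\|a\|_v^2=\int_Ja^2v\,d\theta$ and
\begin{align*}
K_m(v)=\max\left\{\varphi(0)^2:\ \varphi\text{ a polynomial of degree}<m,\
\int_J\varphi^2/v\,d\theta\le1\right\}.
\end{align*}
This is the reciprocal of a Christoffel function. For a positive continuous weight
$\omega$ on $[-1,1]$ and $|x|<1$, the $m$th Christoffel function at $x$ is asymptotic
to $\pi(1-x^2)^{1/2}\omega(x)/m$ (M\'at\'e et al., 1991; Lubinsky, 2009, Theorem~2.1).
After an affine change of variable this reads
\begin{align}\label{eq:christoffel}
\frac{K_m(v)}{m}\to\frac{v(0)}{\pi|j_-j_+|^{1/2}}\,.
\end{align}

The next lemma provides a decomposition \eqref{eq:split} whose remainder is dominated
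by any prescribed member of $\CP_k$.

\begin{lemma}\label{lem:weights}
There is a constant $D_0$, depending only on $B$, $J$ and $v$, with the following
property. If $1\le k<m$ and $D_0^mk!\le m!$, then for every $p\in\CP_k$ there is a
continuous function $a$ on $J$ such that
\begin{align*}
\|a\|_v\le K_m(v)^{1/2}+1\,,\qquad |1-\CL a|\le|p|\ \text{ on }[0,1]\,.
\end{align*}
\end{lemma}

In the other direction, polynomials of degree slightly below the index are nearly
Laplace transforms of perturbations that the observed responses cannot detect. For a
polynomial $s$, let $\|s\|$ be the sum of the absolute values of its coefficients.

\begin{lemma}\label{lem:perturb}
Let $W'\ge0$ satisfy $k=k_n(W')\to\infty$, and fix $0<\delta<1$ and $D_1\ge1$. Let
$\varphi=\varphi_n$ have degree less than $\lfloor(1-\delta)k\rfloor$ and satisfy
$\|\varphi\|\le D_1^k$. Then, for large $n$, there are functions $h=h_n$ with
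$\int h\,dG_0=\varphi(0)$ and
\begin{align*}
\sup|h|=o(n^{1/2})\,,\qquad \int h^2W'dG_0\to0\,,\qquad
\sup_{|\theta|\le B}\left|\int h(y)e^{\theta y}dG_0(y)-\varphi(\theta)\right|\to0\,.
\end{align*}
\end{lemma}

The three lemmas are proved in the Appendix.

\section{Estimation}\label{sec:est}

We now construct the estimator used for the upper bound. It is tuned to the fixed
neighborhood $\CN_\eps$, and we do not address adaptation across neighborhoods. Its
other inputs are $0<\delta<1/4$, a truncation level $\Lambda\ge1$, an interval $J$ and
a weight $v$.

Divide the first $\lceil\delta n\rceil$ observations into disjoint pairs, and for each
pair put $U=RR'(X-X')(Y-Y')$. Let $\wt\beta$ minimize the average of
$\log\{1+\exp(-\beta^TU)\}$ over $\|\beta-\beta_0\|\le\eps$. This pilot is a version of
the estimator of Chan (2013). Let $\ep_n$ denote the average over the remaining
observations, and put $\wt\theta=\wt\beta^TX$.

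Define
\begin{align*}
\rho(c)=\int w(y,c)\,dG_0(y)\,,\quad \lambda(c)=\frac1{1-\rho(c)}\,,\quad
\wt\lambda=\min(\lambda,\Lambda)\,,\quad \wt W(y)=E\{w(y,C)\wt\lambda(C)\}\,.
\end{align*}
Since $W\le\wt W\le\Lambda W$, the observable variable
\begin{align*}
Z=E\{\wt\lambda(C)\}-(1-R)\wt\lambda(C)
+R\,\frac{\wt W(Y)}{W(Y)}\left(e^{-\wt\theta Y}-1\right)
\end{align*}
is bounded. Introduce the rescaled baseline $H=G/\int\wt W dG$ and its Laplace
transform $N(\theta)=\int e^{\theta y}dH(y)$, so that $G(t)=H([0,t])/N(0)$. Direct
integration gives
\begin{align}\label{eq:meanZ}
E(Z\mid X,\wt\beta)=\frac{\int\wt W(y)\exp\{(\beta-\wt\beta)^TXy\}\,dG(y)}{M(\beta^TX)}
=\frac1{N(\wt\theta)}+O(\|\wt\beta-\beta\|)\,.
\end{align}
Let $\mu_0=\int\wt WdG_0$ and $z=\mu_0e^{-3B}/4$. The expectation in \eqref{eq:meanZ}
is always at least $2z$.

Partition $J$ into $\lceil n^{1/2}\rceil$ bins $J_j$ of equal length. Let $\bar Z_j$ be
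the average of $Z$ over the remaining observations with $\wt\theta\in J_j$, or zero if
there are none. We estimate $\int_JaN\,d\theta$ and $\int b\,dH$ by
\begin{align*}
\wh N[a]=\sum_j\frac{\int_{J_j}a\,d\theta}{\max(\bar Z_j,z)}\,,\qquad
\wh H[b]=\frac{\ep_n\{Re^{-\wt\theta Y}b(Y)/W(Y)\}}{\max(\ep_nZ,z)}\,.
\end{align*}

Choose $p\in\CP_{k_n}$ with $Q_n(p,W)\le1$. Let $m$ be the least integer allowed by
Lemma~\ref{lem:weights}, and let $a$ be the function that it provides. Put
\begin{align*}
r=1-\CL a\,,\qquad r_1=r\,1_{\{|p|<n^{1/2}W\}}\,.
\end{align*}
By \eqref{eq:split}, $N(0)=\int_JaN\,d\theta+\int r\,dH$. Accordingly, let $\wh N_0$ be
the projection of $\wh N[a]+\wh H[r_1]$ on the interval with endpoints
$1/\{(1\pm\eps)\mu_0\}$. This interval contains $N(0)$. The estimator is
\begin{align}\label{eq:estimator}
\wh G(t)=\wh H[1_{[0,t]}]\big/\wh N_0\,.
\end{align}

\section{Asymptotic Results}\label{sec:asymp}

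Let
\begin{align*}
\iota=E\left\{\frac{\rho(C)}{1-\rho(C)}\right\},\qquad W^*(y)=E\{w(y,C)\lambda(C)\}\,.
\end{align*}
For missing responses, $\iota$ is the odds of observing $Y$ at $X=0$. We use the
following assumptions.
\begin{enumerate}
\item[(A1)] Under $\eta_0$, the covariance matrix of $X$ is nonsingular, and
$\beta_0^TX$ takes values in $[\theta_-,\theta_+]$, where $\theta_-<0<\theta_+$. For
$\beta$ near $\beta_0$, $\beta^TX$ has a Lebesgue density $f_\beta$. The density
$f_0=f_{\beta_0}$ is bounded, and $f_\beta(\theta)$ is positive and jointly continuous
at every point $(\beta_0,\theta)$ with $\theta_-<\theta<\theta_+$.
\item[(A2)] The measure $W\,dG_0$ has at least two support points, $G_0(t)>0$, and
$\int_{[0,t]}W^{-1}dG_0<\infty$.
\item[(A3)] We have $\iota<\infty$, and $S^2W^*\le W$ for some nonzero polynomial $S$.
\end{enumerate}
Assumption (A1) holds if $\beta_0\ne0$ and $X$ has a positive continuous density on a
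convex body with the origin in its interior. For missing responses, (A3) says only that
missingness has positive probability. Censoring is discussed in
Section~\ref{sec:examples}.

\begin{thm}\label{thm:main}
Assume (A1)--(A3).

(i) If \eqref{eq:poly} holds, then $\CR_n(\eps)=O(1/n)$ for all sufficiently small
$\eps$.

(ii) If \eqref{eq:poly} fails, then $k_n\to\infty$ and
\begin{align}\label{eq:main}
\lim_{\eps\to0}\liminf_{n\to\infty}\frac{n\CR_n(\eps)}{k_n}
=\lim_{\eps\to0}\limsup_{n\to\infty}\frac{n\CR_n(\eps)}{k_n}
=\frac{G_0(t)^2}{\pi\,|\theta_-\theta_+|^{1/2}f_0(0)\,\iota}\,.
\end{align}
The lower bound remains valid when $\beta$ and $\eta$ are known.
\end{thm}

Without covariates, (A2) alone makes the average of $R1_{\{Y\le t\}}/W(Y)$ a root-$n$
consistent estimator of $G(t)$. The loss in (ii) therefore comes from the normalizing
function $M$ in \eqref{eq:model}. By Lemma~\ref{lem:index}, it is at most of order
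$\log n/\log\log n$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part 1: The lower bound.}
Suppose that \eqref{eq:poly} fails. By Lemma~\ref{lem:index} and (A3), $k_n\to\infty$
and $k=k_n(W^*)=k_n+O(1)$. Fix $0<\delta<1$. In this part take
$J=[\theta_-,\theta_+]$ and $1/v(\theta)=(1+\delta)\iota f_0(0)+L\theta^2$. By (A1) we
can choose $L$ so that
\begin{align}\label{eq:vlower}
1/v(\theta)\ge\iota\,e^{3|\theta|}f_0(\theta)\quad\text{on }J\,.
\end{align}
Let $d=\lfloor(1-\delta)k\rfloor$ and let $\varphi$ attain $K_d(v)$. By
Lemma~\ref{lem:poly}(iii) in the Appendix, $\|\varphi\|\le D^k$. Take $h$ from
Lemma~\ref{lem:perturb} with $W'=W^*$. For a fixed $\Gamma\ge1$, consider the submodel
with $\beta=\beta_0$, $\eta=\eta_0$ and
\begin{align*}
dG_\gamma=\frac{1+\gamma n^{-1/2}h}{1+\gamma n^{-1/2}\varphi(0)}\,dG_0\,,\qquad
|\gamma|\le\Gamma\,.
\end{align*}
Since $|\varphi(0)|\le\sup|h|=o(n^{1/2})$, the density $dG_\gamma/dG_0$ tends to one
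uniformly. The submodel thus lies in $\CN_\eps$ for large $n$. By (A2) and the
Cauchy--Schwarz inequality, $\int_{[0,t]}h\,dG_0\to0$. Hence, uniformly in $\gamma$,
\begin{align}\label{eq:slope}
n^{1/2}\frac{dG_\gamma(t)}{d\gamma}
=\frac{\int_{[0,t]}h\,dG_0-G_0(t)\varphi(0)}{\{1+\gamma n^{-1/2}\varphi(0)\}^2}
=-\{1+o(1)\}G_0(t)\varphi(0)\,.
\end{align}

Revealing $C$ for every subject can only reduce the risk, so let $O=(X,C,R,RY)$.
Expectations in this paragraph are at $\gamma=0$. Write $\theta=\beta_0^TX$,
$\bar h=E\{h(Y)\mid X\}$ and $\varrho=\pr(R=1\mid X,C)$. The likelihood ratio of one
observation is
\begin{align*}
\frac{1+\gamma n^{-1/2}E(h\mid O)}{1+\gamma n^{-1/2}\bar h}\,.
\end{align*}
The Fisher information of the sample is therefore
$I_n(\gamma)=\{1+o(1)\}E\{E(h\mid O)-\bar h\}^2$, uniformly in $\gamma$. Moreover,
\begin{align}\label{eq:score}
E(h\mid O)-\bar h=\bar h\,\frac{\varrho-R}{1-\varrho}
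+\left\{Rh-(1-R)\frac{E(Rh\mid X,C)}{1-\varrho}\right\}.
\end{align}
We have $e^{-B}\le e^{\theta y}/M(\theta)\le e^B$, and so
$1/(1-\varrho)\le e^B\lambda(C)$. The second moment of the term in braces is
consequently at most $2e^{2B}\int h^2W^*dG_0=o(1)$. For the first term, note that
$M(\theta)\ge e^{-|\theta|}$ and
$\varrho/(1-\varrho)\le e^{|\theta|}\rho(C)/\{1-\rho(C)\}$. By \eqref{eq:vlower}, its
second moment is
\begin{align*}
E\left(\bar h^2\frac{\varrho}{1-\varrho}\right)
\le\int_J\left(\int he^{\theta y}dG_0\right)^2\frac{d\theta}{v(\theta)}=1+o(1)\,.
\end{align*}
Thus $\sup_\gamma I_n(\gamma)\le1+o(1)$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for a smooth
function $\psi(\gamma)$ from below by $(E\psi')^2/(EI_n+I_0)$. Here the expectations
are under a smooth prior density that vanishes at the endpoints, and $I_0$ is its
Fisher information. The prior $\Gamma^{-1}\cos^2\{\pi\gamma/(2\Gamma)\}$ has
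$I_0=\pi^2/\Gamma^2$, so
\begin{align*}
n\CR_n(\eps)\ge\{1+o(1)\}\frac{G_0(t)^2K_d(v)}{1+\pi^2/\Gamma^2}\,.
\end{align*}
Apply \eqref{eq:christoffel}, and then let $\Gamma\to\infty$ and $\delta\to0$. This
proves the lower bound in \eqref{eq:main}, for every $\eps$.

\textbf{Part 2: The pilot and the weighted averages.}
Now fix $0<\delta<1/4$, $\Lambda$, and a compact interval
$J\subset(\theta_-,\theta_+)$ with zero in its interior. All bounds below are uniform
over $\CN_\eps$ for small $\eps$. The constants may depend on $\delta$, $\Lambda$ and
$J$, but not on $\eps$, $v$ or $a$.

Exchanging the responses of a complete pair replaces $U$ by $-U$ and multiplies the
joint density by $\exp(-\beta^TU)$. Hence $E[U/\{1+\exp(\beta^TU)\}]=0$. The gradient
of the pilot criterion at the true $\beta$ is thus an average of bounded independent
mean-zero vectors. The law of a complete pair dominates a constant multiple of
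$\eta_0^{\otimes2}\otimes(W\,dG_0)^{\otimes2}$. By (A1) and (A2), the eigenvalues of
$E(UU^T)$ are therefore bounded away from zero. By Hoeffding's inequality, outside an
event of exponentially small probability the criterion is strongly convex on the ball,
with a fixed modulus. In that case $\Delta=\|\wt\beta-\beta\|$ is at most $D$ times the
norm of the gradient at $\beta$. It follows that
\begin{align}\label{eq:pilot}
E\Delta^2\le D/n\,.
\end{align}

Let $\kappa^2=\int b^2/W\,dG_0<\infty$, so that $\int|b|\,dG_0\le\kappa$. Given
$\wt\beta$, the numerator of $\wh H[b]$ has variance at most $D\kappa^2/n$ and mean
$E\{1/M(\beta^TX)\}\int b\,dG+O(\kappa\Delta)$. By \eqref{eq:meanZ} and
\eqref{eq:pilot}, the denominator has mean squared distance at most $D/n$ from
$E\{1/M(\beta^TX)\}\int\wt WdG$. The denominator is at least $z$, and hence
\begin{align}\label{eq:Hb}
E\left(\wh H[b]-\int b\,dH\right)^2\le\frac Dn\int\frac{b^2}W\,dG_0\,.
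\end{align}
Since $|r|\le|p|$ and $Q_n(p,W)\le1$, we have $\int r_1^2/W\,dG_0\le1$ and
$\int|r-r_1|\,dG_0\le n^{-1/2}$. Therefore
\begin{align}\label{eq:Hr}
E\left(\wh H[r_1]-\int r\,dH\right)^2\le D/n\,.
\end{align}

\textbf{Part 3: The binned estimator.}
Given $\wt\beta$, the density of $\wt\theta$ is at least $(1-\eps)f_{\wt\beta}$. By
(A1), this is bounded away from zero on $J$ for small $\eps$. By Chernoff's bound, with
probability $1-O(n^{-2})$ all the bin counts satisfy
\begin{align}\label{eq:counts}
n_j\ge(1-2\delta)(1-\eps)\,n\,|J_j|\inf_{J_j}f_{\wt\beta}\ge n^{1/2}/D\,.
\end{align}
Condition on $\wt\beta$ and on which bin, if any, contains each observation, and
suppose that \eqref{eq:counts} holds. The values of $Z$ are then independent, with a
common mean $\mu_j\ge2z$ and variance $\sigma_j^2$ within bin $j$. We have
\begin{align*}
\frac1{\max(\bar Z_j,z)}=\frac1{\mu_j}-\frac{\bar Z_j-\mu_j}{\mu_j^2}
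+O\{(\bar Z_j-\mu_j)^2\}\,.
\end{align*}
The left side thus has mean $1/\mu_j+O(1/n_j)$ and variance
$\sigma_j^2/(\mu_j^4n_j)+O(n_j^{-3/2})$. By \eqref{eq:meanZ},
$1/\mu_j=N(\theta)+O(n^{-1/2}+\Delta)$ for all $\theta\in J_j$. So the conditional bias
of $\wh N[a]$ is at most $D(n^{-1/2}+\Delta)\int_J|a|$. By the Cauchy--Schwarz
inequality, its conditional variance is at most
\begin{align*}
\frac1n\sum_jV_j\int_{J_j}a^2\,,\qquad
V_j=\frac{n|J_j|\sigma_j^2}{n_j\mu_j^4}+O(n^{-1/4})\le D\,.
\end{align*}

As $\eps\to0$ and $J_j$ approaches zero, both $\wt\theta$ and $\beta^TX$ tend to zero
uniformly in that bin. The conditional law of $Y$ then tends to $G_0$ in total
variation. Consequently $\mu_j\to\mu_0=E(\wt\lambda\rho)$, and $\sigma_j^2$ tends to
\begin{align*}
\sigma_0^2=E\{\wt\lambda^2(1-\rho)\}-[E\{\wt\lambda(1-\rho)\}]^2>0\,,
\end{align*}
where $\wt\lambda$ and $\rho$ are evaluated at $C$. Put
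$v_0=\sigma_0^2/\{(1-3\delta)\mu_0^4f_0(0)\}$. By \eqref{eq:counts}, for small $\eps$
and large $n$ we have $V_j\le v_0$ for every bin that meets a fixed neighborhood of
zero.

Take $v(\theta)=v_0+L\theta^2$. For large $L$, $V_j\le v$ on every $J_j$, and the
conditional variance is at most $\|a\|_v^2/n$. Also,
\begin{align*}
\left(\int_J|a|\right)^2\le\|a\|_v^2\int_J\frac1v\le\pi(v_0L)^{-1/2}\|a\|_v^2\,.
\end{align*}
If \eqref{eq:counts} fails, the error of $\wh N[a]$ is at most $D\int_J|a|$. Using
\eqref{eq:pilot}, we can therefore fix $L$ so large that
\begin{align}\label{eq:Na}
nE\left(\wh N[a]-\int_JaN\,d\theta\right)^2\le(1+\delta)\|a\|_v^2\,.
\end{align}

\textbf{Part 4: The upper bound.}
By \eqref{eq:estimator},
\begin{align*}
\wh G(t)-G(t)=\frac{\wh H[1_{[0,t]}]-H([0,t])-G(t)\{\wh N_0-N(0)\}}{\wh N_0}\,.
\end{align*}
Combining \eqref{eq:Hb}, \eqref{eq:Hr}, \eqref{eq:Na} and Lemma~\ref{lem:weights}, we
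obtain
\begin{align*}
\{n\CR_n(\eps)\}^{1/2}\le(1+\eps)^2(1+\delta)^{1/2}\mu_0G_0(t)K_m(v)^{1/2}+D\,.
\end{align*}
If \eqref{eq:poly} holds, then $k_n$ and $m$ are bounded, which proves (i). Otherwise
$m/k_n\to1$, because $\lceil(1+\xi)k\rceil!/k!\ge k^{\xi k}$ for every $\xi>0$. By
\eqref{eq:christoffel},
\begin{align*}
\lim_{\eps\to0}\limsup_{n\to\infty}\frac{n\CR_n(\eps)}{k_n}\le
\frac{1+\delta}{1-3\delta}\cdot\frac{\sigma_0^2}{\mu_0^2}\cdot
\frac{G_0(t)^2}{\pi|j_-j_+|^{1/2}f_0(0)}\,.
\end{align*}
As $\Lambda\to\infty$, both $\mu_0$ and $\sigma_0^2$ tend to $\iota$. Letting also
$\delta\to0$ and $J\uparrow(\theta_-,\theta_+)$ completes the proof.
\end{proof}

The normality theorem of Goldberg and Gorfine (2019) is stated at a fixed parameter
value. When \eqref{eq:poly} fails, no estimator has even this pointwise property
throughout a neighborhood.

\begin{cor}\label{cor:pointwise}
Assume (A1)--(A3), and suppose that \eqref{eq:poly} fails. For every sequence of
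estimators $T_n$ and every $\eps$, there is a fixed $(\beta_0,G,\eta_0)\in\CN_\eps$
under which $n^{1/2}\{T_n-G(t)\}$ is not bounded in probability.
\end{cor}

\begin{proof}
The distributions with $\|dG/dG_0-1\|_\infty<\eps$ form a Baire space in the supremum
metric on densities. Let $F_j$ consist of those for which
$\pr_G\{n^{1/2}|T_n-G(t)|>j\}\le1/8$ for all $n$. Each of these probabilities is lower
semicontinuous in $G$, so $F_j$ is closed. If the assertion were false, the $F_j$ would
cover the space, and one of them would contain a ball.

The center of this ball has a density with respect to $G_0$ that is bounded above and
below. It therefore satisfies (A2) and (A3), and violates \eqref{eq:poly}. Construct
the submodel of Part 1 at this center. For large $n$ its members $\gamma=0$ and
$\gamma=1$ belong to $F_j$, and by \eqref{eq:slope} their values at $t$ differ by more
than $2jn^{-1/2}$. The two sample laws are then at total variation distance at least
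$3/4$. But this distance is at most
$\frac12\int_0^1I_n(\gamma)^{1/2}d\gamma\le1/2+o(1)$, a contradiction.
\end{proof}

\section{Missing and Censored Data}\label{sec:examples}

The index can be computed explicitly. We write $\asymp$ for equality up to constant
factors.

\begin{lemma}\label{lem:examples}
Let $G_0$ have a Lebesgue density bounded away from zero and infinity on $[0,1]$, and
write $u=1-y$.
\begin{enumerate}
\item[(a)] If $W\asymp u^\alpha$ with $\alpha>1$, then $k_n$ is bounded.
\item[(b)] If $W\asymp\exp[-\{\log(1/u)\}^\alpha]$ with $\alpha>1$, then
$k_n\sim\frac12(\log n)^{1-1/\alpha}$.
\item[(c)] If $W\asymp\exp(-u^{-\alpha})$ with $\alpha>0$, then
$k_n\sim\dfrac{\alpha}{\alpha+1}\cdot\dfrac{\log n}{2\log\log n}$.
\item[(d)] If $W$ vanishes on an interval, then $k_n\sim\dfrac{\log n}{2\log\log n}$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. In (a), the inverse weights have infinite variance and
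yet the root-$n$ rate is attainable. By (b), every power of $\log n$ strictly between
zero and one occurs as the loss in mean squared error, with $W>0$ almost everywhere.

These examples also apply to censoring, where $W(y)=\pr(C\ge y)$. In (d), $\lambda$ is
then bounded, so (A3) holds. In (a)--(c), $\lambda(c)\le D/(1-c)$, and integration by
parts gives
\begin{align*}
W^*(y)\le D\left\{\frac{W(y)}{1-y}+\int_y^1\frac{W(c)}{(1-c)^2}\,dc\right\}
\le\frac{DW(y)}{1-y}\,.
\end{align*}
The last step is immediate in (a). In (b) and (c) it holds because the function of $u$
given in the lemma, divided by $u^2$, is increasing for small $u$. Thus $\iota<\infty$,
and (A3) holds with $S$ a multiple of $1-y$. In particular, root-$n$ estimation can
fail even when follow-up covers the whole support of $Y$.

The criterion and the rate persist when missingness also depends on the covariates
through a bounded factor.

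\begin{cor}
Assume (A1), (A2) and $\int W\,dG_0<1$. Suppose that $(X,R,RY)$ is observed, where
$\pr(R=1\mid Y,X)$ is known and lies between $\kappa W(Y)$ and $W(Y)$ for some
$\kappa>0$. For small $\eps$, $\CR_n(\eps)=O(1/n)$ if \eqref{eq:poly} holds, and
$\CR_n(\eps)\asymp k_n/n$ otherwise.
\end{cor}

\begin{proof}
Randomly deleting observed responses, with known probabilities, converts data with
mechanism $W$ into the given data. In the same way it converts the given data into data
with mechanism $\kappa W$. The risk therefore lies between the risks for these two
mechanisms. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:index}(iii).
\end{proof}

\section{Comparison with Inverse Probability Weighting}

Call an estimator \emph{reduced} if it depends only on the variables
$\{R_i,R_iX_i,R_iY_i,(1-R_i)C_i\}$, that is, if it ignores the covariates of the
incomplete cases.

The estimators of Goldberg and Gorfine (2019, Section~5) are reduced when the weights
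are known or are Kaplan--Meier weights. Indeed, their weighted profile likelihood
involves only complete cases. In their equation for $\beta$, the other covariates can
enter only through a term $\wh E\{\psi(Y)\mid X_i\}-\psi(Y_i)$. Here $\psi$ is their
ratio $\wh U_a/\wh U_1$, and $\wh E$ is the fitted conditional expectation. The profile
likelihood equations make the weighted sum of this term zero for every function $\psi$.

\begin{thm}\label{thm:reduced}
Assume (A1), let $0<t<1$, and let $G_0$ have a Lebesgue density bounded away from zero
and infinity on $[0,1]$. Let $u_n>0$ satisfy $u_n\to0$ and
$n\int_{1-u_n}^1W(y)\,dy=O(1)$. For every $\eps$ there is a constant $D$ such that,
for large $n$, every reduced estimator satisfies
\begin{align*}
\sup_{\CN_\eps}E\{T_n-G(t)\}^2\ge u_n^4/D\,.
\end{align*}
\end{thm}

\begin{proof}
Under $(\beta_0,G_0,\eta_1)$, the density of $Y$ with respect to $G_0$ is
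$\ell(y)=E\{e^{\theta y}/M(\theta)\}$, where $\theta=\beta_0^TX$. The function
$\theta e^\theta/M(\theta)$ takes both signs. We can therefore choose $\eta_1$ with
$|d\eta_1/d\eta_0-1|\le\eps/2$ and $\ell'(1)\ne0$. Denote the resulting law by $P_1$.
Let $A=[1-u_n/3,1]$ and $A'=[1-u_n,1-2u_n/3]$, and define
\begin{align*}
h=\kappa u_n\left\{\frac{1_A}{P_1(Y\in A)}-\frac{1_{A'}}{P_1(Y\in A')}\right\},\qquad
dP_2=\{1+h(Y)\}\,dP_1\,.
\end{align*}
Then $E_1h=0$ and $|h|\le D\kappa$. The law $P_2$ belongs to model \eqref{eq:model},
with $dG_2\propto(1+h)\,dG_0$ and $d\eta_2/d\eta_1=1+E_1(h\mid X)$. It lies in
$\CN_\eps$ for a small fixed $\kappa>0$.

Since $\ell'(1)\ne0$, the $G_0$-averages of $\ell$ over $A$ and $A'$ differ by at least
$u_n/D$. Hence $|\int h\,dG_0|\ge\kappa u_n^2/D$. As
$G_2(t)=G_0(t)/(1+\int h\,dG_0)$, the two targets differ by at least $\kappa u_n^2/D$.

For one reduced observation, the two laws differ on $\{R=1\}$ by a signed measure of
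total mass $E_1(|h|W)$ in absolute value. On $\{R=0\}$ their difference has density
$E_1[h(Y)\{1-w(Y,c)\}]=-E_1\{h(Y)w(Y,c)\}$ with respect to the law of $C$. The total
variation distance between the reduced samples is thus at most
$nE_1(|h|W)\le D\kappa$. Choose $\kappa$ so that this is at most $1/2$, and apply
Le Cam's two-point bound.
\end{proof}

For the examples of Lemma~\ref{lem:examples}, with $0<t<1$ and small $\eps$,
Theorems~\ref{thm:main} and~\ref{thm:reduced} give the following orders of mean squared
error.
\begin{center}
\begin{tabular}{lll}
$W(y)$ & Minimax risk & Lower bound for reduced estimators\\[2pt]\hline
$(1-y)^\alpha$, $\alpha>3$ & $n^{-1}$ & $n^{-4/(\alpha+1)}$\\
$\exp\{-|\log(1-y)|^\alpha\}$, $\alpha>1$ & $n^{-1}(\log n)^{1-1/\alpha}$ &
$\exp\{-4(\log n)^{1/\alpha}\}$\\
$\exp\{-(1-y)^{-\alpha}\}$, $\alpha>0$ & $n^{-1}\log n/\log\log n$ &
$(\log n)^{-4/\alpha}$
\end{tabular}
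\end{center}
The last column applies equally to trimmed or stabilized weights computed from the
reduced data.

\appendix
\section*{Appendix}

\begin{lemma}\label{lem:poly}
(i) Let $P$ be monic of degree $k\ge1$ with all zeros in $[0,1]$. Write
$y^l=Pq_l+s_l$ with $\deg s_l<k$. Then $\|s_l\|\le3^l$, and $|q_l|\le3^l$ on $[0,1]$.

(ii) For every polynomial $s$ of degree at most $j$, there is a monic $P$ of degree $j$
with all zeros in $[0,1]$ such that $|s|\ge3^{-j}\|s\|\,|P|$ on $[0,1]$.

(iii) There is $D=D(J,v)$ such that $\|\varphi\|\le D^m(\int_J\varphi^2/v)^{1/2}$
whenever $\deg\varphi<m$.
\end{lemma}

\begin{proof}
For (i), use Newton's interpolation formula at the zeros $y_1,\ldots,y_k$ of $P$. A
divided difference of order $j$ of $y^l$ at points of $[0,1]$ lies between zero and
$\binom lj$. Also, $\|(y-y_1)\cdots(y-y_j)\|\le2^j$. Thus
$\|s_l\|\le\sum_j\binom lj2^j=3^l$ and $|q_l|\le\binom lk\le3^l$.

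For (ii), let $\zeta$ be a complex zero of $s$, and let $\zeta'$ be the nearest point
of $[0,1]$. For $y\in[0,1]$,
\begin{align*}
|y-\zeta|\ge\tfrac13(1+|\zeta|)\,|y-\zeta'|\,.
\end{align*}
This follows from $|y-\zeta|\ge|y-\zeta'|$ if $|\zeta|\le2$, and from
$|y-\zeta|\ge|\zeta|-1$ otherwise. Multiply over the zeros, noting that $\|s\|$ is at
most the absolute leading coefficient times $\prod(1+|\zeta|)$. Insert factors $y$ to
reach degree $j$.

For (iii), expand $\varphi$ in the orthonormal Legendre polynomials of $J$. By their
three-term recurrence, the coefficient norms of these polynomials grow at most
geometrically with the degree. The assertion follows because $v$ is bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
The quantity $Q_n(p,W)$ is nondecreasing in $n$, and $Q_n(y^k/k!,W)\le n^{1/2}/k!$.
With Stirling's formula, this gives (i).

Suppose that \eqref{eq:poly} holds. By Lemma~\ref{lem:poly}(ii), we may take $P$ monic,
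of degree $j$ say, with zeros in $[0,1]$. For a large fixed $k$, the polynomial
$p=Py^{k-j}/k!$ has $Q_n(p,W)\le1$ for all $n$. Conversely, suppose that $k_n=k$ for
all large $n$. The corresponding polynomials have a subsequence that converges to some
$p\in\CP_k$, and Fatou's lemma gives $\int p^2/W\,dG_0\le1$. This proves (ii).

The first inequality in (iii) is clear. By Lemma~\ref{lem:poly}(ii), there are a monic
$P$, of degree $j$ say, with zeros in $[0,1]$, and an integer $i$, such that
$|P|/i!\le\min(1,|S|)$ on $[0,1]$. For $p\in\CP_k$, the polynomial
$p_1=pPy^ik!/(k+j+i)!$ belongs to $\CP_{k+j+i}$ and satisfies
$|p_1|\le|p|\min(1,|S|)$. Hence $Q_n(p_1,W)\le Q_n(p,W')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
For a polynomial $s$ of degree less than $k$, let $a_s$ be the unique function
$\psi/v$, with $\psi$ a polynomial of degree less than $m$, such that
\begin{align*}
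\int_Ja_s(\theta)\theta^jd\theta=s^{(j)}(0)\,,\qquad0\le j<m\,.
\end{align*}
The map $s\mapsto a_s$ is linear. The polynomial $\psi$ represents the functional
$\sum_j\varphi_j\theta^j\mapsto\sum_j\varphi_js^{(j)}(0)$ on the polynomials of degree
less than $m$ in $L^2(d\theta/v)$. So $\|a_s\|_v$ is the norm of this functional. By
Lemma~\ref{lem:poly}(iii),
\begin{align}\label{eq:as}
\|a_1\|_v=K_m(v)^{1/2}\le D^m\,,\qquad\|a_s\|_v\le D^mk!\,\|s\|\,.
\end{align}

By construction, $\CL a_s-s=\sum_{l\ge m}t_ly^l$ with
$|t_l|\le(B^l/l!)\int_J|a_s|$. Divide each power by $P=k!\,p$ as in
Lemma~\ref{lem:poly}(i). This gives
\begin{align*}
\CL a_s=s+\mathcal Ts+P\,\mathcal Qs\,,\qquad
\mathcal Ts=\sum_{l\ge m}t_ls_l\,,\quad\mathcal Qs=\sum_{l\ge m}t_lq_l\,.
\end{align*}
Here $\mathcal T$ is a linear operator on the polynomials of degree less than $k$.
Since $\sum_{l\ge m}(3B)^l/l!\le(3B)^me^{3B}/m!$,
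\begin{align}\label{eq:TQ}
\max\Big(\|\mathcal Ts\|,\ \sup_{[0,1]}|\mathcal Qs|\Big)\le D^m\|a_s\|_v/m!\,.
\end{align}

Fix $D\ge1$ for which \eqref{eq:as} and \eqref{eq:TQ} hold, and let $D_0=2D^3$. The
operator norm of $\mathcal T$ is then at most $D^{2m}k!/m!\le1/2$. Hence the equation
$s+\mathcal Ts=1$ has a solution, and
$\|s-1\|\le2\|\mathcal T1\|\le2D^{2m}/m!$. Take $a=a_s$. By \eqref{eq:as},
$\|a-a_1\|_v\le2D^{3m}k!/m!\le1$. Finally, $1-\CL a=-P\,\mathcal Qs$, and
\eqref{eq:TQ} gives $|\mathcal Qs|\le2D^{2m}/m!\le1/k!$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
Let $\mathcal U=\{h:|h|\le n^{1/2},\ \int h^2W'dG_0\le1\}$. This set is convex and
weakly compact in $L^2(G_0)$. Its set of moment vectors,
\begin{align*}
\mathcal M=\left\{\left(\int hy^jdG_0\right)_{0\le j<k}:\ h\in\mathcal U\right\},
\end{align*}
is therefore convex and compact in $\R^k$.

We first show that $\mathcal M$ contains a large cube. Let $\deg s<k$. By
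Lemma~\ref{lem:poly}(ii), $|s|\ge3^{-k}(k-1)!\,\|s\|\,|p_1|$ for some
$p_1\in\CP_{k-1}$. By the minimality of $k$, $Q=Q_n(p_1,W')>1$. The function
\begin{align*}
h=Q^{-1}\,\mathrm{sign}(s)\min\left(|p_1|/W',\ n^{1/2}\right)
\end{align*}
satisfies $\int h^2W'dG_0\le1/Q$, so it belongs to $\mathcal U$. It also satisfies
$\int hs\,dG_0\ge3^{-k}(k-1)!\,\|s\|$. Since $s$ was arbitrary, the separating
hyperplane theorem shows that $\mathcal M$ contains the centered cube of half-side
$3^{-k}(k-1)!$.

Let $d=\lfloor(1-\delta)k\rfloor$. Every derivative of $\varphi$ at zero is bounded by
$d!\,D_1^k$. Put $\zeta=(3D_1)^kd!/(k-1)!$. There is then an $h\in\zeta\mathcal U$ with
\begin{align}\label{eq:moments}
\int hy^jdG_0=\varphi^{(j)}(0)\,,\qquad0\le j<k\,.
\end{align}
Since $(k-1)!/d!\ge d^{\,k-1-d}$, we have $D^k\zeta\to0$ for every fixed $D$. This
proves all the assertions except the last.

To control the higher moments, choose $p\in\CP_k$ with $Q_n(p,W')\le1$. Use the
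Cauchy--Schwarz inequality on $\{|p|<n^{1/2}W'\}$ and the bound $|h|\le\zeta n^{1/2}$
on its complement. This gives $\int|hp|\,dG_0\le2\zeta$. By Lemma~\ref{lem:poly}(i)
with $P=k!\,p$, and by \eqref{eq:moments},
\begin{align*}
\left|\int hy^ldG_0\right|\le3^l(2\zeta k!+d!\,D_1^k)\le3^{l+1}\zeta k!\,,\qquad l\ge k\,.
\end{align*}
Expanding the exponential, we conclude that for $|\theta|\le B$,
\begin{align*}
\left|\int he^{\theta y}dG_0-\varphi(\theta)\right|
\le3\zeta k!\sum_{l\ge k}\frac{(3B)^l}{l!}\le3\zeta(3B)^ke^{3B}\to0\,.
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
In (a), condition \eqref{eq:poly} holds with $P$ a power of $1-y$. In (b) and (c),
Lemma~\ref{lem:index}(iii) allows us to take $W$ equal to the stated function.

For the lower bounds, suppose that $W\le1/n$ on an interval $A$ of length $u_n$. On $A$
the integrand of $Q_n(p,W)$ is at least $n^{1/2}|p|-1$. The average of $\log|y-y_j|$
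over $A$ is at least $\log\{u_n/(2e)\}$. By Jensen's inequality,
$\int_A|p|\,dy\ge u_n\{u_n/(2e)\}^k/k!$ for every $p\in\CP_k$. Consequently,
\begin{align*}
(k_n+1)\log(Dk_n/u_n)\ge\tfrac12\log n\,.
\end{align*}
Take $u_n=\exp\{-(\log n)^{1/\alpha}\}$ in (b), $u_n=(\log n)^{-1/\alpha}$ in (c), and
a constant $u_n$ in (d). Since $k_n\le\log n$ for large $n$, the three lower bounds
follow.

The upper bound in (d) is Lemma~\ref{lem:index}(i). For the others take $p=(y-1)^k/k!$.
In (b), $p^2/W\le1$ wherever $\{\log(1/u)\}^{\alpha-1}\le2k$. Elsewhere
$n^{1/2}|p|\le n^{1/2}\exp\{-k(2k)^{1/(\alpha-1)}\}$, which is at most one if
$2k\ge(\log n)^{1-1/\alpha}$. In (c), for $k\ge3$, $p^2/W\le e^k/(k!)^2\le1$ wherever
$u\ge k^{-1/\alpha}$. Elsewhere $n^{1/2}|p|\le n^{1/2}k^{-k/\alpha}/k!$. By Stirling's
formula, this is at most one for some $k$ with $(1+1/\alpha)k\log k\sim\frac12\log n$.
\end{proof}

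\end{document}
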